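\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathtt{Pr}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\LimL}{\mathbf{WMLOL}}
\newcommand{\VanL}{\mathbf{LTLB}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Decidable Cases of Model Checking Asymptotic Certainty\\
with Perfect Recall in Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents have perfect recall, model checking temporal properties of their
probabilities in a partially observed Markov chain is undecidable, even for one
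comparison with a constant threshold. We show that two logics of asymptotic
certainty, in which the probability of error tends to zero, admit exact
algorithms. The results hold for every finite chain with rational probabilities
and any number of agents with synchronous perfect recall. The first logic is the
weak monadic second order logic of time with freely nested operators saying that
an agent's probability is $1$, or tends to $1$. The probability of each of its
sentences is a computable rational number. The second is linear temporal logic
with operators saying that an agent's probability of error at time $t$ is at most
$2^{-t^\alpha}$. Given one exponent $\alpha\ge 0$ for each level of nesting, the
problem of whether a formula almost surely holds from some time on is decidable
if and only if no exponent is $0$ or $1$ and every exponent below $1$ exceeds
those of the enclosing levels. Both algorithms rest on a gap theorem. Almost
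surely, from some time on, the probability that an agent gives to each state is
either at least inverse polynomial or exponentially small, and a computable
finite automaton reading the hidden run says which.
\end{abstract}

\section{Introduction}

A \emph{model checker} takes a finite description of a system and a formula of a
specification logic, and determines whether the formula is true of the system.
Its usefulness depends on a compromise: the logic must say what designers care
about, and the question must remain decidable. Two extensions of temporal logic
achieve this compromise separately. For knowledge and time, model checking is
decidable even when the knowledge operators of several agents are nested and the
agents have perfect recall of their observations \cite{MS99}. For probability and
time, one can compute exactly the probability that a finite Markov chain
satisfies an $\omega$-regular property \cite{CY95}.

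The two must be combined in order to reason about agents who learn from
statistical evidence. A monitor listening to a noisy channel may never know that
a component has failed, yet may become as confident of it as we please. Logics of
subjective probability and time can express this, but their model checking
algorithms cover restricted fragments, such as those whose temporal operators
look a bounded distance ahead \cite{HLM11,HKO19}.

Van der Meyden and Patra \cite{MP16} explained why. They showed that with perfect
recall it is undecidable whether a partially observed Markov chain satisfies
$EF(\prob_i(p)>c)$, which says that agent $i$'s probability of $p$ can come to
exceed $c$. For the weaker clock semantics they identified the Skolem problem as
a barrier. A solution of that problem has recently been announced \cite{Sk26},
but this does not affect the undecidability for perfect recall. Nor does it help
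to ask whether the formula holds for all $c<1$, since this expresses the
undecidable value~1 problem for probabilistic automata \cite{GO10}. One can
retreat to statements that a current probability is exactly $1$. These are
essentially statements about knowledge: they depend only on which transitions are
possible, and say nothing about statistical learning.

This leaves a basic question. Is there a logic that is sensitive to statistical
evidence, lets agents' probability operators and unbounded temporal operators
occur inside each other, and can be model checked with perfect recall on all
finite chains? Several particular questions of a statistical kind are known to be
decidable \cite{CK14,KS16,BHL16,DK22}. They concern one observer and a hypothesis
that is settled once and for all, such as which of two chains is running or
whether a fault has occurred. A temporal epistemic logic must also handle facts
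that change forever, including facts about the confidence of other agents.

We answer the question positively, by letting the permitted error tend to zero.
No ergodicity, positivity or noise assumption is placed on the chain, and no set
of exceptional parameter values is excluded. The price is that formulas are
evaluated up to sets of runs of probability zero and, in one of our two logics,
up to finitely many moments of each run. We show that the second concession
cannot be avoided.

Section~\ref{sec:lang} defines the two logics. One is a weak monadic second order
logic that can say that an agent's probability of an event is $1$, or tends to
$1$. The other is a temporal logic that can say that an agent's probability of
being wrong about the present is at most $2^{-\ell(t)}$ at time $t$, for a given
function $\ell$.

Section~\ref{sec:gap} proves the structural result on which the algorithms
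depend. An agent with perfect recall can have infinitely many distributions over
the current state. Nevertheless, almost surely the states eventually separate
into those of at least inverse polynomial probability and those of exponentially
small probability, and a finite automaton reading the hidden run keeps track of
the separation.

Section~\ref{sec:dec} derives the decidability results. For the monadic logic, we
compute the probability of every sentence, with no restriction on nesting or on
quantification into the scope of the probability operators. For the temporal
logic, we compute the probability that a formula holds from some time on,
provided that each $\ell$ grows either strictly between $\log t$ and $t$ or
strictly faster than $t$, and that each function of the first kind grows strictly
faster than those of the operators enclosing it. Section~\ref{sec:undec} gives
undecidability results at the boundaries of these conditions. For the functions
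$\ell(t)=t^\alpha$ they complete a classification of the decidable cases
(Theorem~\ref{thm:class}). Section~\ref{sec:concl} concludes. We discuss the
closest earlier work next to the results that it bears on.

\section{Probabilistic Knowledge in the Limit}\label{sec:lang}

We work in the setting of \cite{MP16}, with the synchronous perfect recall
semantics. In this case the semantics can be given directly in terms of
conditional probability.

\subsection{Partially Observed Markov Chains}

A \emph{partially observed discrete-time Markov chain} (PO-DTMC) is a tuple
$M=(S,PI,PT,O_1,\dots,O_n,\pi)$. Here $S$ is a finite set of states, $PI$ is an
initial distribution, $PT$ is a stochastic matrix, $O_i$ maps each state to the
observation that agent $i$ makes there, and $\pi$ labels states with atomic
propositions. All entries of $PI$ and $PT$ are rational. A \emph{run} is a
sequence $r=r_0r_1\dots$ of states with $PI(r_0)>0$ and $PT(r_t,r_{t+1})>0$ for
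all $t$. We write $\mu$ for the usual probability measure on runs and $\Ex$ for
expectation. A \emph{recurrent class} is a bottom strongly connected component of
the transition graph. States in no recurrent class are \emph{transient}.

For a measurable set $E$ of runs, agent $i$'s probabilities of $E$ at time $t$
and in the limit are
\[
\prob_{i,t}(E)=\mu\bigl(E\mid O_i(r_0),\dots,O_i(r_t)\bigr),
\qquad
\prob_{i,\infty}(E)=\liminf_{t\to\infty}\prob_{i,t}(E).
\]
Both are defined on every run. By martingale convergence, the lower limit is
almost surely a limit.

An \emph{assignment} $\tau$ gives values in $\Nat$ to finitely many time
variables, and \emph{finite} subsets of $\Nat$ to finitely many set variables. A
\emph{property} $\chi$ with these free variables associates a set $\chi_\tau$ of
runs with each assignment. If the only free variable is a time variable, we write
$\chi_t$ for the set associated with the value $t$. We encode $(r,\tau)$ as the
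infinite word whose letter at position $t$ consists of $r_t$ and the set of
variables whose values equal or contain $t$. A property is \emph{regular} if some
deterministic parity automaton accepts the code of $(r,\tau)$ just when
$r\in\chi_\tau$. Regular properties are presented by such automata. We use two
classical facts.
\begin{enumerate}
\item[(R1)] The regular properties are, effectively, those definable in the
monadic second order logic of $(\Nat,<)$ with predicates for the states. In
particular, they are closed under Boolean operations and under quantification
over times, finite sets and runs \cite{Tho97}.
\item[(R2)] In the product of a finite Markov chain with a deterministic parity
automaton, acceptance almost surely coincides with entering one of a computable
set of recurrent classes. Its probability is a computable rational number
\cite{CY95}.
\end{enumerate}
Knowledge operators and branching time operators quantify over a second run. So
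by (R1) every probability-free formula of the logics of \cite{MP16} defines a
regular property. We admit all regular properties as atomic formulas below.

\subsection{Monadic Second Order Logic of Limit Certainty}

The formulas of $\LimL$ are given by
\[
\phi::=\chi\mid\neg\phi\mid\phi\wedge\phi\mid\forall t\,\phi\mid\forall X\,\phi
\mid\prob_{i,t}(\phi)=1\mid\prob_{i,\infty}(\phi)=1,
\]
where $t$ is a time variable, $X$ is a set variable, and $\chi$ is a regular
property, for example $p(t)$, $X(t)$ or $t<t'$. Each formula denotes a property.
The quantifiers range over times and finite sets of times. A run belongs to
$(\prob_{i,t}(\phi)=1)_\tau$ if $\prob_{i,\tau(t)}(\phi_\tau)=1$ on that run, and
to $(\prob_{i,\infty}(\phi)=1)_\tau$ if $\prob_{i,\infty}(\phi_\tau)=1$ on that
run. Since the quantifiers have countable ranges, all the sets $\phi_\tau$ are
measurable. Variables of both sorts may occur free inside a probability operator.
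We abbreviate $\prob_{i,\infty}(\phi)=1$ to $L_i\phi$, read ``agent $i$ learns
$\phi$''.

\subsection{Temporal Logic with Vanishing Error Bounds}

The operator $L_i$ holds an event fixed while the evidence accumulates. To speak
of confidence about a changing present, we let the error bound depend on the
time. A \emph{schedule} is a nondecreasing function $\ell:\Nat\to[0,\infty)$. The
formulas of $\VanL$ are given by
\[
\phi::=\chi\mid\neg\phi\mid\phi\wedge\phi\mid X\phi\mid\phi\,U\phi\mid
B_i^{\ell}\phi,
\]
where $\chi$ is a regular property of one time variable and $\ell$ is a schedule.
Each formula denotes a property of one time variable, $\phi_t$ being the set of
runs on which $\phi$ holds at time $t$. The operators $X$ (next) and $U$ (until)
have their usual meaning, as do the derived operators $F$ (eventually) and $G$
(always). The remaining clause is
\[
r\in(B_i^\ell\phi)_t\quad\text{iff}\quad
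\prob_{i,t}\bigl((\neg\phi)_t\bigr)\le 2^{-\ell(t)}\ \text{ on } r .
\]
Constant schedules give ordinary comparisons with a threshold. We write
$\mu(\phi)$ for $\mu(\phi_0)$. The \emph{long-run model checking problem} asks,
given $M$ and $\phi$, whether $\mu(FG\phi)=1$.

A schedule is \emph{moderate} if $\ell(t)/\log t\to\infty$ and $\ell(t)/t\to0$.
It is \emph{steep} if $\ell(t)/t\to\infty$. A formula is \emph{separated} if each
of its schedules is moderate or steep, and $\ell'=o(\ell)$ whenever an operator
with a moderate schedule $\ell$ lies in the scope of an operator with schedule
$\ell'$.

\subsection{Discussion}

{\bf Statistical evidence:} Let $x_0,x_1,\dots$ be independent bits, each equal
to $1$ with probability $\beta\in(0,1)$, and let an agent observe only
$x_{t-1}\oplus x_t$ at each time $t\ge1$. Two complementary histories are always
consistent with the observations, so the agent never knows $x_t$. If $\beta=1/2$,
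it gives each history probability $1/2$ forever. (This is a standard example in
filtering theory \cite[Example~3.3]{CvH10}.) If $\beta\ne1/2$, the probability of
the false history almost surely decays exponentially. Thus, for moderate $\ell$
and with $p$ meaning that the current bit is $1$, the formulas
\[
\forall t\,(p(t)\Rightarrow L_i\,p(t))
\qquad\text{and}\qquad FG(p\Rightarrow B_i^\ell p)
\]
hold almost surely just when $\beta\ne1/2$. Both logics therefore distinguish
chains with the same transition graph.

{\bf Higher-order statements:} The sentence
$\forall t\,(p(t)\Rightarrow L_1p(t)\wedge\neg L_2L_1p(t))$ says that agent $1$
learns of every occurrence of $p$, while agent $2$ does not learn that the
occurrence is detected. The separated formula
$GF\,B_2^{t^{1/3}}\neg B_1^{t^{1/2}}p$ says that agent $2$ is infinitely often
nearly sure that agent $1$ is not nearly sure of $p$.

{\bf Negligible error:} The condition $\ell(t)/\log t\to\infty$ says that the
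error bound is below every inverse polynomial. This is the usual standard of
negligibility in cryptography, and Halpern \cite{Hal08} has used it as a
semantics for conditional logic. Here elapsed time takes the place of the
security parameter.

\section{Relating Subjective Probability to Automata}\label{sec:gap}

Throughout this section we fix $M$ and an agent $i$. Constants may depend on
both, but never on a time. A sequence \emph{decays exponentially} if it is
$O(\rho^t)$ for some $\rho<1$.

\subsection{Background}

Put $\Sigma=O_i(S)$, $o_t=O_i(r_t)$ and $o_{(m,t]}=o_{m+1}\dots o_t$. For
$a\in\Sigma$, let $T_a(x,y)=PT(x,y)$ if $O_i(y)=a$, and $T_a(x,y)=0$ otherwise.
For a word $w=a_1\dots a_k$, let $T_w=T_{a_1}\cdots T_{a_k}$. For a nonnegative
row vector $v$, write $v[w]$ for the sum of the entries of $vT_w$. We identify a
set of states with its indicator vector, and a state with a singleton. So $x[w]$
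is the probability that the observations following state $x$ begin with $w$. For
$A\subseteq S$, let $A\cdot w$ be the support of $AT_w$. Then
$(A\cdot u)\cdot w=A\cdot uw$, and $A\mapsto A\cdot w$ preserves unions.

The agent's \emph{belief} at time $t$ is the distribution
$b_t(x)=\prob_{i,t}(r_t=x)$. Let $A_t$ be its support. For $m\le t$ and
$w=o_{(m,t]}$ we have
\begin{equation}\label{eq:filter}
b_t=b_mT_w/b_m[w],\qquad A_t=A_m\cdot w .
\end{equation}
Fix $\theta\in(0,1/2]$ no larger than any positive entry of $PI$ or $PT$. The
positive entries of $T_w$ are at least $\theta^{|w|}$, and those of $b_t$ are at
least $\theta^{t+1}$.

For nonempty $A\subseteq S$, let $\nu_A$ be the finite measure on $\Sigma^\omega$
that gives mass $A[w]$ to the sequences beginning with $w$. Write $A\perp A'$ if
$\nu_A$ and $\nu_{A'}$ are mutually singular. This holds just when $x\perp y$ for
all $x\in A$ and $y\in A'$. We use the following standard fact
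\cite[Section~4.3]{Dur19}.
\begin{enumerate}
\item[(LR)] If the chain starts in the uniform distribution on $A$, then
$A'[o_{(0,t]}]/A[o_{(0,t]}]$ is a nonnegative supermartingale with respect to the
observations. Its limit is almost surely $0$ if and only if $A\perp A'$.
\end{enumerate}
The supermartingale property also holds with any nonnegative vector in place of
$A'$. The automaton that we construct depends on the numerical values of the
transition probabilities only through the relation $\perp$. This relation says
that two observation processes have total variation distance $1$, and was shown
decidable by Chen and Kiefer.

\begin{theorem}[\cite{CK14}]\label{thm:ck}
Given rational matrices $T_a$ as above and states $x,y$, it is decidable in
polynomial time whether $x\perp y$.
\end{theorem}

Singular states can be told apart exponentially fast. This is due to Kiefer and
Sistla \cite{KS16}. We prove the form that we need by a submultiplicativity
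argument of a kind familiar from random matrix products (compare \cite{BFPP19}).

\begin{lemma}\label{lem:sing}
Suppose $x\perp y$. Then $x'\perp y'$ for all words $u$ and all $x'\in x\cdot u$,
$y'\in y\cdot u$. Moreover, $\sum_{|w|=n}\sqrt{x[w]\,y[w]}$ decays exponentially
in $n$.
\end{lemma}

\begin{proof}
For measurable $E\subseteq\Sigma^\omega$ we have
$\nu_x(uE)\ge T_u(x,x')\,\nu_{x'}(E)$, and likewise for $y$. This gives the first
claim. Let $h_n\le1$ be the maximum of the sum in the statement over all pairs
$x\perp y$. The sum is the expectation of the square root of the ratio in (LR).
That square root is bounded in $L^2$ and tends to $0$ almost surely, so
$h_n\to0$. By the first claim and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{|u|=m,\,|v|=n}\sqrt{x[uv]\,y[uv]}
&\le\sum_{|u|=m}\sum_{x',y'}\sqrt{T_u(x,x')T_u(y,y')}
\sum_{|v|=n}\sqrt{x'[v]\,y'[v]}\\
&\le|S|\,h_n\sum_{|u|=m}\sqrt{x[u]\,y[u]} .
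\end{align*}
Hence $h_{m+n}\le|S|h_mh_n$. For $m$ with $|S|h_m\le1/2$, this gives
$h_{m+n}\le h_n/2$ for all $n$.
\end{proof}

\subsection{Blocks}

In the example of the hidden bits, the agent's uncertainty reduces to a choice
between two competing histories. We now show that something similar happens in
general. The competitors are sets of states, and suitable stretches of
observations permute them.

For a recurrent class $R$, let $L(R)=\{w\mid R\cdot w\ne\emptyset\}$. Call two
recurrent classes $R,R'$ \emph{similar} if $L(R)=L(R')$. This is decidable, since
both languages are regular. From a state of $R$, almost surely every word of
$L(R)$ is observed infinitely often, and no other word is observed. Consequently,
\begin{equation}\label{eq:dissimilar}
x\perp y\quad\text{whenever $x$ and $y$ lie in recurrent classes that are not
similar.}
\end{equation}

\begin{lemma}\label{lem:blocks}
For each recurrent class $R$, one can compute a nonempty word $z\in L(R)$ and a
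family of pairwise disjoint nonempty sets, called \emph{blocks}, each contained
in a class similar to $R$, with the following properties.
\begin{enumerate}
\item If $w$ has suffix $z$, then either $J\cdot w=\emptyset$ for all blocks $J$,
or $J\mapsto J\cdot w$ is a permutation of the blocks. In the second case we call
$w$ a \emph{link}.
\item If $x$ lies in a class similar to $R$, then $x\cdot z$ is empty or a block.
\item Let $\kappa=\theta^{|z|}$. If $J$ is a block, $w$ is a link and
$y\in J\cdot w$, then $(JT_w)(y)\ge\kappa J[w]$. Hence, for every word $w'$,
\begin{equation}\label{eq:mult}
\kappa\,J[w]\,(J\cdot w)[w']\ \le\ J[ww']\ \le\ J[w]\,(J\cdot w)[w'] .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $R'$ similar to $R$, let $\cF_{R'}(w)=\{A\cdot w\mid A\subseteq R'\}$. This
family contains $\emptyset$ and is closed under unions. We have
$\cF_{R'}(uw)\subseteq\cF_{R'}(w)$, and $\cF_{R'}(wv)$ is an image of
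$\cF_{R'}(w)$. So extending $w$ on either side cannot increase $|\cF_{R'}(w)|$.
For each $R'$, choose a word of $L(R)$ that minimizes this cardinality. Since $R$
is strongly connected, some nonempty $z\in L(R)$ has all the chosen words as
factors, and $z$ is a minimizer for every $R'$ at once. The construction is
effective, because the maps $A\mapsto A\cdot w$ form a computable finite monoid.
The blocks in $R'$ are the minimal nonempty members of $\cF_{R'}(z)$.

(1) Let $w$ have suffix $z$, and let $J\cdot w\ne\emptyset$ for some block $J$.
As $J$ has the form $A\cdot z$, we get $zw\in L(R)$. For each $R'$, the map
$D\mapsto D\cdot w$ takes $\cF_{R'}(z)$ onto its subfamily $\cF_{R'}(zw)$. By the
choice of $z$, it is therefore a bijection of $\cF_{R'}(z)$. A bijection that
preserves unions preserves and reflects inclusion, so it permutes the minimal
nonempty members.

(2) Let $x\in R'$ and $x\cdot z\ne\emptyset$. Take a block $J\subseteq R'$ and a
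word $v$ with $x\in J\cdot v$. By (1), $J\cdot vz$ is a block. It contains the
nonempty member $x\cdot z$ of $\cF_{R'}(z)$, so the two are equal.

For disjointness, let $x$ belong to blocks $J,J'\subseteq R'$, and choose $v$
with $x\cdot vz\ne\emptyset$. The blocks $J\cdot vz$ and $J'\cdot vz$ both
contain $x\cdot vz\in\cF_{R'}(z)$, so both equal it. By (1), $J=J'$.

(3) Write $w=uz$. If $x\in J\cdot u$ and $x\cdot z\ne\emptyset$, then $x\cdot z$
is a block inside the block $J\cdot w$, so it equals $J\cdot w$. Thus
$T_z(x,y)\ge\kappa\,x[z]$ for all $x\in J\cdot u$ and $y\in J\cdot w$.
Multiplying by $(JT_u)(x)$ and summing over $x$ gives $(JT_w)(y)\ge\kappa J[w]$.
Also $(JT_w)(y)\le J[w]$. Since $J[ww']=\sum_{y\in J\cdot w}(JT_w)(y)\,y[w']$, we
obtain \eqref{eq:mult}.
\end{proof}

The blocks are a version of the transition classes of a factor code in symbolic
dynamics \cite{AQ13,AHJ15}, and the use of an extremal word comes from that
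subject. The case of one block corresponds to Kaijser's subrectangularity
condition \cite{Kai75} for ergodicity of the belief process. We cannot assume
this condition, or its exact weakening in \cite{CvH10}, because we need to treat
products of the chain with arbitrary automata.

The next lemma says that two blocks which are not singular have comparable
likelihoods along every link. Note that a concatenation of links is a link, and
that every link has a positive power that fixes all blocks.

\begin{lemma}\label{lem:ratio}
Let $I$ and $J$ be blocks for the class $R$.
\begin{enumerate}
\item For every link $w$, we have $I\perp J$ if and only if
$I\cdot w\perp J\cdot w$.
\item If $I\not\perp J$, then there is $\lambda>0$ such that
$J[w]\ge\lambda I[w]$ for all links $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The forward implication follows from Lemma~\ref{lem:sing}. For the converse,
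apply it to a power of $w$ that takes $I\cdot w$ and $J\cdot w$ back to $I$ and
$J$.

(2) Suppose that $J[w]/I[w]$ has infimum $0$ over the links $w$. We show that
$I\perp J$. Consider a pair $(I',J')=(I\cdot v,J\cdot v)$ with $v$ a link. Some
link $u$ takes this pair back to $(I,J)$, and by \eqref{eq:mult}
\[
\frac{J'[uw]}{I'[uw]}\le\frac{1}{\kappa}\,\frac{J'[u]}{I'[u]}\,\frac{J[w]}{I[w]}
\]
for all links $w$. So for each of the finitely many such pairs we can fix a link
$w'$ with $J'[w']\le(\kappa/2)\,I'[w']$. Let $c>0$ be the least of the numbers
$\kappa I'[w']$.

Start the chain in the uniform distribution on $I$, and let
$\Lambda_t=J[o_{(0,t]}]/I[o_{(0,t]}]$. Almost surely there are infinitely many
$t$ for which $v=o_{(0,t]}$ has suffix $z$. At such a time $v$ is a link, since
$I\cdot v\neq\emptyset$. Let $w'$ be the link fixed for $(I\cdot v,J\cdot v)$.
Given the observations so far, the next observations spell $w'$ with probability
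$I[vw']/I[v]\ge c$, by \eqref{eq:mult}. If they do, then \eqref{eq:mult} gives
$\Lambda_{t+|w'|}\le\Lambda_t/2$.

Let $E_n$ be the event that $\Lambda_{t'}\le\Lambda_t/2$ for some $t'>t\ge n$. We
have shown that, almost surely, the conditional probability of $E_n$ given
$o_{(0,t]}$ is at least $c$ for infinitely many $t$. By L\'evy's zero-one law,
$E_n$ has probability $1$. This holds for every $n$, so the finite limit of
$\Lambda_t$ is almost surely $0$. By (LR), $I\perp J$.
\end{proof}

\subsection{The Gap Theorem}

\begin{theorem}\label{thm:gap}
Given a PO-DTMC $M$ and an agent $i$, one can compute a deterministic finite
automaton that, after reading $r_0\dots r_t$, outputs a set
$\Gamma_t\subseteq A_t$ such that:
\begin{enumerate}
\item[(a)] $\Ex[b_t(S\setminus\Gamma_t)]$ decays exponentially;
\item[(b)] there are $C,\gamma>0$ such that, for all $t$ and all $\delta>0$,
\[
\mu\bigl(b_t(x)\le\delta\text{ for some }x\in\Gamma_t\bigr)\le C\delta^\gamma .
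\]
\end{enumerate}
The automaton depends on the initial distribution only through its support.
\end{theorem}

\begin{proof}
\emph{The automaton.} Let $\sigma_0$ be the time at which the run enters a
recurrent class $R$, and take the word $z$ and the blocks that
Lemma~\ref{lem:blocks} provides for $R$. Let $\sigma_{k+1}$ be the least $t$ such
that $o_{(\sigma_k,t]}$ has suffix $z$. We call $\sigma_1,\sigma_2,\dots$ the
\emph{checkpoints}. A finite automaton reading the run can detect them, by
storing the last $|z|$ or fewer observations made since the latest $\sigma_k$.
Let $c_t$ be its state, which records whether $t$ is a checkpoint.

At a checkpoint $\sigma$, the state $r_\sigma$ lies in $r_{\sigma-|z|}\cdot z$,
and so in a unique block $I_\sigma$. Put
\[
\cG_\sigma=\{J\mid J\text{ is a block},\ J\subseteq A_\sigma,\
I_\sigma\not\perp J\}.
\]
Define $\Gamma_t=A_t$ before the first checkpoint, $\Gamma_t=\bigcup\cG_t$ at
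checkpoints, and $\Gamma_t=\Gamma_{t-1}\cdot o_t$ at all other times. The tuple
$(r_t,A_t,c_t,\Gamma_t)$ is the state of a deterministic finite automaton, which
is computable by Theorem~\ref{thm:ck}. The initial distribution enters only
through $A_0$.

\emph{Stabilization.} Let $\sigma<\sigma'$ be checkpoints and
$w=o_{(\sigma,\sigma']}$. This word has suffix $z$, and
$r_{\sigma'}\in I_\sigma\cdot w$. So $w$ is a link and
$I_\sigma\cdot w=I_{\sigma'}$. By \eqref{eq:filter} and
Lemma~\ref{lem:ratio}(1), the map $J\mapsto J\cdot w$ is an injection of
$\cG_\sigma$ into $\cG_{\sigma'}$. Thus $|\cG_\sigma|$ is nondecreasing along
every run.

The process $Z_t=(r_t,A_t,c_t)$ is a finite Markov chain, and $Z_\sigma$
determines $\cG_\sigma$. Let $N$ be the first checkpoint at which $Z$ is in one of
its recurrent classes. Every finite continuation from time $N$ can be extended so
that $Z$ returns to the value $Z_N$. Hence $|\cG_\sigma|$ is constant for
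$\sigma\ge N$, and the injections are bijections. It follows that
\begin{equation}\label{eq:stable}
\Gamma_t=\Gamma_m\cdot o_{(m,t]}\qquad\text{whenever }N\le m\le t .
\end{equation}
From every reachable state of $Z$, a later checkpoint has positive probability.
As $Z$ is finite, the probability that a given interval of $n$ times contains no
checkpoint decays exponentially in $n$, uniformly over the intervals. The time at
which $Z$ enters a recurrent class also has an exponential tail. Therefore
$\mu(N>n)$ decays exponentially.

\emph{Proof of (a).} Draw a second path $r'_0\dots r'_t$ from the conditional
distribution of $r_0\dots r_t$ given $o_0\dots o_t$, independently of $r$ given
these observations. Then $r'$ has the law of the original chain up to time $t$,
and $\Ex[b_t(S\setminus\Gamma_t)]$ is the probability that $r'_t\notin\Gamma_t$.
Here $\Gamma_t$, $N$ and the checkpoints refer to $r$.

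Let $m=\lfloor t/3\rfloor$, and let $n_0$ bound the lengths of the words $z$ for
all recurrent classes. Except with exponentially decaying probability, $N\le m$,
the state $r'_m$ lies in a recurrent class $R'$, and there is a checkpoint
$\sigma\in[m+n_0,2m]$. We claim that in this situation $r'_t\notin\Gamma_t$
implies $r_\sigma\perp r'_\sigma$. If $R'$ is not similar to $R$, this follows
from \eqref{eq:dissimilar}. Otherwise $J=r'_{\sigma-|z|}\cdot z$ is a block with
$r'_\sigma\in J\subseteq A_\sigma$. If $I_\sigma\not\perp J$, then
$r'_\sigma\in\Gamma_\sigma$, and \eqref{eq:stable} gives $r'_t\in\Gamma_t$. So
$I_\sigma\perp J$, which proves the claim.

Now fix $n\le2m$ and states $x\perp y$. Given $o_0\dots o_n$, the probability
that $r_n=x$ and $r'_n=y$ is
\[
\sum_{|w|=t-n,\ b_n[w]>0}\frac{b_n(x)\,x[w]\cdot b_n(y)\,y[w]}{b_n[w]}
\ \le\ \sum_{|w|=t-n}\sqrt{x[w]\,y[w]},
\]
because $b_n(x)\,x[w]$ and $b_n(y)\,y[w]$ are both at most $b_n[w]$. Since
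$t-n\ge t/3$, Lemma~\ref{lem:sing} bounds this by an exponentially decaying
function of $t$. Summing over $n$, $x$ and $y$ proves (a).

\emph{Proof of (b).} Define
\[
H=\sup_{n\ge N}\ \frac{b_N[o_{(N,n]}]}{r_N[o_{(N,n]}]}\ \ge1 .
\]
The time $N$ is a stopping time of the run. Given $r_0\dots r_N$, the later
observations have law $\nu_{r_N}$, so the ratio is a nonnegative supermartingale
starting at $1$. The maximal inequality gives $\mu(H\ge h)\le1/h$ for $h>0$.

Take $\kappa,\lambda\le1$ small enough to serve in Lemmas~\ref{lem:blocks}
and~\ref{lem:ratio} for all classes and all nonsingular pairs of blocks. Let
$\sigma>N$ be a checkpoint, $v=o_{(N,\sigma]}$ and $y\in\Gamma_\sigma$. By
\eqref{eq:stable}, $y\in J\cdot v$ for some $J\in\cG_N$. As $J\subseteq A_N$, we
have $b_N\ge\theta^{N+1}J$ entrywise. The two lemmas and $r_N\in I_N$ now give
\[
b_\sigma(y)=\frac{(b_NT_v)(y)}{b_N[v]}
\ge\theta^{N+1}\kappa\,\frac{J[v]}{b_N[v]}
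\ge\theta^{N+1}\kappa\lambda\,\frac{r_N[v]}{b_N[v]}
\ge\frac{\theta^{N+1}\kappa\lambda}{H}.
\]
The final bound also holds for $\sigma=N$, since $b_N(y)\ge\theta^{N+1}$.

For $t\ge N$, let $\sigma$ be the last checkpoint up to $t$, and put
$g_t=t-\sigma$. For $t<N$, put $g_t=0$. If $t\ge N$, each $x\in\Gamma_t$ lies in
$y\cdot o_{(\sigma,t]}$ for some $y\in\Gamma_\sigma$, and then
$b_t(x)\ge\theta^{g_t}b_\sigma(y)$ by \eqref{eq:filter}. If $t<N$, each
$x\in\Gamma_t$ has $b_t(x)\ge\theta^{N}$. In both cases,
\[
b_t(x)\ \ge\ \theta\kappa\lambda\cdot\theta^{N}\cdot\theta^{g_t}\cdot H^{-1}
\qquad\text{for all }x\in\Gamma_t .
\]
So the event in (b) forces one of $\theta^N$, $\theta^{g_t}$ and $H^{-1}$ to be at
most $(\delta/(\theta\kappa\lambda))^{1/3}$. The variables $N$ and $g_t$ have
exponential tails, uniformly in $t$, and $\mu(H\ge h)\le 1/h$. Each of the three
alternatives therefore has probability $O(\delta^\gamma)$ for some $\gamma>0$.
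\end{proof}

\begin{corollary}\label{cor:gap}
There are $k>0$ and $\rho<1$ such that almost surely, for all sufficiently large
$t$, we have $b_t(x)\ge t^{-k}$ for $x\in\Gamma_t$ and $b_t(x)\le\rho^t$ for
$x\notin\Gamma_t$.
\end{corollary}

\begin{proof}
Choose $\rho<1$ so that the expectation in (a) is $O(\rho^{2t})$, and apply
Markov's inequality. Apply (b) with $\delta=t^{-2/\gamma}$. Both exceptional
probabilities are summable, so the Borel--Cantelli lemma applies.
\end{proof}

We remark that the automaton reads the hidden states. It is a device for the
model checker, and the agent cannot run it. In the example of the hidden bits
with $\beta\neq1/2$, the automaton eventually just follows the true history,
which the agent has to identify by counting. By the corollary, the agent can
nevertheless recover $\Gamma_t$ from its belief, almost surely with only finitely
many mistakes.

The closest earlier result is that of Darwin and Kiefer \cite{DK22}. They analyze
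the exponential rate of the likelihood ratio of two fixed hypotheses using a
finite chain of states and supports, like our chain $Z$. Theorem~\ref{thm:gap}
concerns the current state, whose probability may oscillate forever and come
arbitrarily close to $0$ without being negligible. The uniform bound (b) controls
these oscillations.

\section{Decidability Results}\label{sec:dec}

Theorem~\ref{thm:gap} applies to every finite chain, and so to the product of $M$
with any automaton already constructed for a subformula. This lets us eliminate
probability operators from the inside out. In each product chain, agents observe
what they observe in its $M$ component.

\subsection{Limit Certainty}

\begin{theorem}\label{thm:limit}
Given a PO-DTMC $M$ and a formula $\phi$ of $\LimL$, one can compute a regular
property $\phi^*$ such that $\phi_\tau$ and $\phi^*_\tau$ differ by a null set for
every assignment $\tau$. In particular, the probability of a sentence of $\LimL$
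is a rational number that can be computed exactly.
\end{theorem}

\begin{proof}
We use induction on $\phi$. Boolean operators and quantifiers are handled by
(R1), since a countable union of null sets is null. Changing the argument of a
probability operator by a null set does not change its value. So it remains to
treat probability operators applied to a regular property $\chi$.

Take a deterministic parity automaton for $\chi$, with state set $Q$. Let $q_t$
be its state after reading positions $0,\dots,t$ of the code of $(r,\tau)$. Let
$m$ be the largest time mentioned by $\tau$, or $0$ if there is none. Positions
after $m$ carry no variables. Hence $(r_t,q_t)_{t\ge m}$ is a Markov chain on
$S\times Q$ whose transition matrix does not depend on $\tau$. Let $W$ be the
union of its rejecting recurrent classes, as in (R2).

For $\prob_{i,t}(\chi)=1$, we have $\tau(t)\le m$. Every finite prefix of a run
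has positive probability. So the formula holds on $r$ just when $W$ is
unreachable from $(r'_m,q'_m)$ for every run $r'$ on which agent $i$ makes the
same observations as on $r$ up to time $\tau(t)$. This condition is regular by
(R1).

For $\prob_{i,\infty}(\chi)=1$, condition on agent $i$'s observations up to time
$m$. From time $m$ on, we then have the product chain with some initial
distribution, whose support $A$ is obtained from $(r,\tau)$ by the subset
construction. Apply Theorem~\ref{thm:gap} to this chain, keeping the original
numbering of times. The resulting automaton depends only on $A$. Let $E_t$ be the
event $\Gamma_t\cap W=\emptyset$, and let $D=1-\prob_{i,\infty}(\chi_\tau)$. All
probabilities in the next two paragraphs are conditional on the chosen
observations.

The numbers $1-\prob_{i,t}(\chi_\tau)$ and $b_t(W)$ differ by at most the belief
in the transient states, whose expectation tends to $0$. So $b_t(W)\to D$ in
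mean. By (a), $\Ex[1_{E_t}b_t(W)]\to0$, and hence $\mu(E_t\cap\{D>0\})\to0$. By
(b), for each $\delta>0$,
\[
\mu(\{D=0\}\setminus E_t)\le C\delta^\gamma+\mu(D=0\text{ and }b_t(W)>\delta),
\]
and the last term tends to $0$. Therefore
$\mu(E_t\mathbin{\triangle}\{D=0\})\to0$.

In particular, $\mu(E_t\mathbin{\triangle}E_{t+1})\to0$. Now $E_t$ says that a
finite Markov chain, the one that includes the automaton for $\Gamma_t$, is in a
certain set of states at time $t$. If a reachable recurrent class met both this
set and its complement, an edge between them would be traversed with positive
long-run frequency, a contradiction. So the indicator of $E_t$ is almost surely
eventually constant, and its limit must be the indicator of $D=0$.

Thus, up to a null set, the formula says that $\Gamma_t\cap W=\emptyset$ for all
large $t$, where the automaton for $A$ is started at position $m$. There are
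finitely many possible sets $A$, so this condition on $(r,\tau)$ is regular by
(R1). The last assertion of the theorem follows from (R2).
\end{proof}

The case of one limit operator applied to an event without free variables is
essentially contained in \cite{DK22}. Its almost sure versions include
distinguishability of hidden Markov chains \cite{CK14,KS16} and accurate
approximate diagnosability \cite{BHL16}, which have polynomial time algorithms.
Theorem~\ref{thm:limit} extends decidability to arbitrary nesting and
quantification. In particular, set variables may be quantified into the scope of
probability operators, a feature that leads to undecidability for the
quantitative comparisons of \cite{MP16}.

\subsection{Vanishing Error Bounds}

We first transfer the gap theorem from states to regular properties of the
current time. These may depend on the whole past and future of the run.

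\begin{lemma}\label{lem:cert}
Let $\chi$ be a regular property of one time variable, and let
$d_t=\prob_{i,t}((\neg\chi)_t)$. The condition $d_t=0$ is effectively regular,
and there is $c>0$ such that $d_t>0$ implies $d_t\ge c^{t+1}$. Moreover, one can
compute a regular property $\Cert_i(\chi)$ such that:
\begin{enumerate}
\item[(a)] the expectation of $d_t\cdot1_{\Cert_i(\chi)_t}$ decays exponentially;
\item[(b)] for some $C,\gamma>0$ and all $t$ and $\delta>0$, we have
$\mu(\{d_t\le\delta\}\setminus\Cert_i(\chi)_t)\le C\delta^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_t$ be the state of a deterministic automaton for $\chi$ after reading
$r_0\dots r_{t-1}$ with no position marked by the variable. Then $(r_t,q_t)$ is a
finite Markov chain. The probability that $\chi$ fails at time $t$, given
$r_0\dots r_t$, has the form $g(r_t,q_t)$, where $g$ is independent of $t$ and
computable by (R2). Let $W$ be the support of $g$, and let $g_0>0$ be a lower
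bound on its positive values. With beliefs taken in the product chain,
\[
g_0\,b_t(W)\le d_t\le b_t(W).
\]
So $d_t=0$ just when $A_t\cap W=\emptyset$, and otherwise
$d_t\ge g_0\theta^{t+1}$. Let $\Cert_i(\chi)_t$ be the event
$\Gamma_t\cap W=\emptyset$. Then (a) and (b) follow from the corresponding parts
of Theorem~\ref{thm:gap}.
\end{proof}

In the next theorem, the algorithm needs to be told only which schedules are
moderate and which are steep. The schedules themselves need not be computable.

\begin{theorem}\label{thm:van}
Given a PO-DTMC $M$ and a separated formula $\phi$ of $\VanL$, one can compute a
regular property $\phi^*$ such that, almost surely, $\phi$ and $\phi^*$ agree at
all but finitely many times. In particular, $\mu(FG\phi)$ and $\mu(GF\phi)$ are
rational numbers that can be computed exactly, and long-run model checking is
decidable for separated formulas.
\end{theorem}

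\begin{proof}
The translation $\phi\mapsto\phi^*$ fixes atomic formulas and commutes with the
Boolean and temporal operators. It takes $B_i^\ell\psi$ to $\Cert_i(\psi^*)$ if
$\ell$ is moderate, and to the condition $\prob_{i,t}(\psi^*_t)=1$ if $\ell$ is
steep. By (R1) and Lemma~\ref{lem:cert}, $\phi^*$ is effectively regular. Let
$e_\phi(t)=\mu(\phi_t\mathbin{\triangle}\phi^*_t)$, and let $\mathcal{S}(\phi)$
be the set of moderate schedules in $\phi$. We show by induction that, for some
$C,c>0$ and all large $t$,
\begin{equation}\label{eq:error}
e_\phi(t)\le C\sum_{\ell\in\mathcal{S}(\phi)}2^{-c\ell(t)},
\end{equation}
where an empty sum is $0$.

This is clear for atomic formulas and Boolean operators, and for $X$ because
schedules are nondecreasing. For $\phi=\psi\,U\psi'$, we have
$e_\phi(t)\le\sum_{s\ge t}(e_\psi(s)+e_{\psi'}(s))$. For moderate $\ell$,
\[
\sum_{s\ge t}2^{-c\ell(s)}\le2^{-c\ell(t)/2}\sum_{s\ge0}2^{-c\ell(s)/2},
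\]
and the last series converges since $\ell(s)/\log s\to\infty$. This gives
\eqref{eq:error}, with $c/2$ in place of $c$.

Let $\phi=B_i^\ell\psi$. Put $d_t=\prob_{i,t}((\neg\psi)_t)$ and
$d^*_t=\prob_{i,t}((\neg\psi^*)_t)$, so that $\Ex|d_t-d^*_t|\le e_\psi(t)$. Write
$\varepsilon=2^{-\ell(t)}$.

If $\ell$ is steep, separation implies that $\mathcal{S}(\psi)$ is empty. For
large $t$ we then have $d_t=d^*_t$, and $\varepsilon$ is smaller than every
positive value of $d^*_t$, by Lemma~\ref{lem:cert}. Thus $e_\phi(t)=0$ for large
$t$.

If $\ell$ is moderate, then $\phi$ and $\phi^*$ can disagree at time $t$ only in
one of the following cases:
\begin{itemize}
\item $|d_t-d^*_t|>\varepsilon/2$;
\item $\Cert_i(\psi^*)$ holds and $d^*_t>\varepsilon/2$;
\item $\Cert_i(\psi^*)$ fails and $d^*_t\le2\varepsilon$.
\end{itemize}
By Markov's inequality and Lemma~\ref{lem:cert}, for some $\rho<1$ and
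$\gamma>0$,
\[
e_\phi(t)\le2e_\psi(t)/\varepsilon+O(\rho^t/\varepsilon)+O(\varepsilon^\gamma).
\]
The first term is $O(\varepsilon)$, because $\ell=o(\ell_0)$ for every
$\ell_0\in\mathcal{S}(\psi)$. The second is $O(\varepsilon)$, because
$\ell(t)=o(t)$. This completes the induction.

The right side of \eqref{eq:error} is summable, so the Borel--Cantelli lemma gives
the first assertion. Hence $\mu(FG\phi)=\mu(FG\phi^*)$ and
$\mu(GF\phi)=\mu(GF\phi^*)$, and (R2) applies.
\end{proof}

The translation does not depend on the particular moderate schedules. Indeed,
$\Cert_i$ has a description that does not mention thresholds. Knowledge of $\chi$
is the weakest condition on an agent's observations that guarantees $\chi$
\cite{EMM98}. Similarly, $\Cert_i(\chi)$ is, up to negligible error, the weakest
such condition that guarantees $\chi$ up to negligible error. On the one hand,
for moderate $\ell$ the test $B_i^\ell\chi$ accepts wrongly with probability at
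most $2^{-\ell(t)}$, and by \eqref{eq:error} it differs negligibly from
$\Cert_i(\chi)$. On the other hand, no test can do better.

\begin{propn}
For each regular property $\chi$ of one time variable there are $C',\gamma'>0$
such that, for every $t$ and every event $E$ determined by agent $i$'s
observations up to time $t$,
\[
\mu(E\setminus\Cert_i(\chi)_t)\le C'\,\mu(E\setminus\chi_t)^{\gamma'} .
\]
\end{propn}

\begin{proof}
Let $e=\mu(E\setminus\chi_t)=\Ex[1_Ed_t]$, with $d_t$ as in Lemma~\ref{lem:cert}.
Distinguishing whether $d_t\le\delta$, we bound the left side by
$C\delta^\gamma+e/\delta$. Take $\delta=\sqrt e$ if $e>0$, and let $\delta\to0$
if $e=0$.
\end{proof}

\section{Undecidability Results}\label{sec:undec}

Theorem~\ref{thm:van} excludes schedules of at most logarithmic growth and of
linear growth. It requires nested schedules to be separated, and it ignores
finitely many moments of each run. None of these restrictions can simply be
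dropped. For atomic propositions $p,q$ and a schedule $\ell$, let
\[
\eta_\ell=B_1^\ell\neg q\wedge\neg B_1^\ell\neg p .
\]
This says that agent $1$'s probability of $q$ is at most $2^{-\ell(t)}$, while
its probability of $p$ is larger.

\begin{theorem}\label{thm:undec}
For each of the following fixed formulas, it is undecidable whether the formula
has probability $1$ in a given PO-DTMC with two agents:
\begin{enumerate}
\item $FG\,B_1^\ell\neg p$, where $\ell(t)=1$ for all $t$, or $\ell(t)=t$ for all
$t$;
\item $FG\,\neg\eta_\ell$, where $\ell$ is unbounded and $\ell(t)=O(\log t)$;
\item $FG\,B_2^{\ell'}\neg\eta_\ell$, where $\ell$ is unbounded, $\ell(t)=O(t)$
and $\ell=O(\ell')$;
\item $G\,\neg\eta_\ell$, where $\ell$ is unbounded and $\ell(t)=O(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is undecidable whether a probabilistic finite automaton with rational
probabilities accepts some word $w$ with probability $f(w)>1/2$
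\cite{Paz71,CL89}. Call such a word a \emph{witness}. As in \cite{MP16}, we let an
agent observe random input letters while the automaton's state stays hidden. We
add a hidden flag that scales the agent's probabilities down to the current error
bound.

Let $\Delta$ be the automaton's alphabet with three new letters $\#,d_2,d_3$, and
let $k$ be a positive integer, chosen below. A state of the chain consists of a
letter of $\Delta$, an automaton state and a flag. Initially the letter is $\#$,
the automaton state has its initial distribution, and the flag is up. Each step
draws a fresh letter uniformly from $\Delta$, with the following effect.
\begin{itemize}
\item An input letter moves the automaton and leaves the flag unchanged.
\item The letter $d_j$ leaves the automaton unchanged. If the flag is up, it stays
up with probability $j^{-k}$. A flag that is down stays down.
\item The letter $\#$ restarts the automaton and raises the flag.
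\end{itemize}
Agent $1$ observes the letter, and agent $2$ observes nothing. The proposition
$p$ holds if the flag is up and the automaton state is accepting, and $q$ holds
if the flag is up and it is not accepting. Suppose that, since the last $\#$, the
input letters spell $w$ and the letters $d_2$ and $d_3$ have occurred $m$ and $n$
times. Given the letters, the flag and the automaton state are independent. So
agent $1$'s probabilities of $p$ and $q$ are
\[
Df(w)\quad\text{and}\quad D(1-f(w)),\qquad\text{where }D=(2^m3^n)^{-k}.
\]

(1) Take $k=1$. For the constant schedule, $B_1^\ell\neg p$ fails just when
$Df(w)>1/2$. Without a witness, this never happens. With a witness $w$, it
happens whenever the latest letters are $\#w$, and so almost surely infinitely
often. For $\ell(t)=t$, change the flag so that it ignores the letters: it is
surely up at times $0$ and $1$, and at each later step it falls permanently with
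probability $1/2$. For $t\ge1$, agent $1$'s probability of $p$ is then
$2^{1-t}f(w)$. This exceeds $2^{-t}$ just when $w$ is a witness, and we conclude
as before.

In cases (2)--(4), fix a positive integer $a$ such that, for large $t$, we have
$\ell(t)\le at$, and also $\ell(t)\le a\log_2t$ in case (2) and
$\ell(t)\le a\ell'(t)$ in case (3). Take $k=2a|\Delta|$. If there is no witness,
agent $1$'s probability of $p$ never exceeds its probability of $q$. Then
$\eta_\ell$ never holds, and each formula has probability $1$.

Suppose $w$ is a witness, and put $\varepsilon=2^{-\ell(t)}$. Since
$\log3/\log2$ is irrational, the ratios of consecutive members of
$\{2^m3^n\mid m,n\in\Nat\}$ tend to $1$. As $\varepsilon\to0$ and $1/f(w)<2$, for
every large $t$ there are $m,n$ with
\[
\varepsilon/f(w)<(2^m3^n)^{-k}\le2\varepsilon .
\]
The first inequality gives $m+n\le\ell(t)/k$. So the word
$u_t=\#\,w\,d_2^m\,d_3^n$ has length at most $|w|+1+\ell(t)/k$, which is at most
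$t$ for large $t$. If the letters up to time $t$ end with $u_t$, then
$D(1-f(w))\le\varepsilon<Df(w)$, and $\eta_\ell$ holds at time $t$. With
$c=|\Delta|^{-|w|-1}$, the probability that the letters end with $u_t$ is at
least
\[
c\,|\Delta|^{-\ell(t)/k}\ \ge\ c\,2^{-\ell(t)/(2a)} .
\]
This is positive, which proves (4). In case (3) it is at least
$c\,2^{-\ell'(t)/2}$, which exceeds $2^{-\ell'(t)}$ for large $t$. Agent $2$'s
probabilities are the unconditional ones, so $B_2^{\ell'}\neg\eta_\ell$ fails at
all large times. In case (2) the probability is at least $c\,t^{-1/2}$, and
$|u_t|=O(\log t)$. For $t=j^2$ with $j$ large, these events depend on disjoint
sets of letters, and their probabilities have a divergent sum. By the second
Borel--Cantelli lemma, $\eta_\ell$ almost surely holds infinitely often.
\end{proof}

For schedules that are powers of $t$, the positive and negative results meet.
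Fix real numbers $\alpha_1,\dots,\alpha_d\ge0$, listed from the innermost level
outwards, and read $t^0$ as $1$. Let $\mathcal{L}_0$ consist of the formulas of
$\VanL$ without operators $B_i^\ell$. Let $\mathcal{L}_j$ be the closure under
Boolean and temporal operators of $\mathcal{L}_{j-1}$ together with the formulas
$B_i^{t^{\alpha_j}}\psi$, for all agents $i$ and all $\psi\in\mathcal{L}_{j-1}$.

\begin{theorem}\label{thm:class}
Long-run model checking for $\mathcal{L}_d$, over PO-DTMCs with two or more
agents, is decidable if and only if
\begin{enumerate}
\item no $\alpha_j$ equals $0$ or $1$, and
\item $\alpha_j>\alpha_{j'}$ whenever $\alpha_j<1$ and $j<j'$.
\end{enumerate}
\end{theorem}

\begin{proof}
If both conditions hold, every formula of $\mathcal{L}_d$ is separated, and
Theorem~\ref{thm:van} applies. If the first fails, use
Theorem~\ref{thm:undec}(1). If the first holds and the second fails, there are
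$j<j'$ with $0<\alpha_j<1$ and $\alpha_j\le\alpha_{j'}$. Use
Theorem~\ref{thm:undec}(3) with $\ell(t)=t^{\alpha_j}$ and
$\ell'(t)=t^{\alpha_{j'}}$.
\end{proof}

Even without nesting, decidability is not monotone in the error bound. The
problem is undecidable for the bound $1/2$, decidable for $2^{-\sqrt t}$,
undecidable for $2^{-t}$, and decidable again for $2^{-t^2}$.
Corollary~\ref{cor:gap} explains the pattern. The reductions need the agent's
probabilities to come close to the threshold again and again, and almost surely
this does not happen when the threshold lies in the gap.

\section{Conclusion}\label{sec:concl}

The undecidability found in \cite{MP16} does not prevent exact verification of
statistical learning by agents with perfect recall. In a finite chain, becoming
certain of a regular property is again a regular property, up to a null set and,
for separated vanishing error bounds, up to finitely many times. The
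automata-based method for nested knowledge therefore carries over to asymptotic
certainty.

Several questions remain. Our procedures use a subset construction for each
probability operator, and we have not determined the complexity at a fixed depth
of nesting. Knowledge and branching time operators, which are sensitive to null
sets, occur only inside our atomic formulas. Finally, we have treated the linear
schedule $\ell(t)=t$, but not every schedule of linear growth in the absence of
nesting. That case appears to involve exact comparisons with the Lyapunov
exponents studied in \cite{DK22}.

\end{document}
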